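\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Linear independence suffices: polynomial-time recovery of random jointly sparse signals with partial support information from polylogarithmically many frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a sequence of signals in $\R^n$ that share a support of size $k$ and are measured by one matrix $\bm A$. A prior support, possibly empty, contains $g<k$ true and $b$ wrong indices. The values on the remaining true indices are assumed independent, centered and sub-Gaussian, with standard deviations in a known range; random signs are enough. Fix $\theta\in(0,1]$. We show that if any
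\[
k+b+1+\lfloor\theta(k-g)\rfloor
\]
columns of $\bm A$ are linearly independent, then a number of noiseless frames polylogarithmic in $n$ suffices for exact recovery with probability $0.9$. The number of frames does not depend on $\bm A$, and the running time is polynomial in the dimensions and in the logarithms of the condition number and the dynamic range. Under linear independence alone, the known efficient methods need $k-g$ frames. As a consequence, $\delta_{k+b+1}\leq\delta$ is a sufficient restricted isometry condition in this setting for every fixed $\delta<1$, and the threshold $1$ is sharp. For a restricted isometry constant bounded away from $1$ and a polynomial dynamic range, $O(\log^2 n)$ frames suffice, even under polynomially small noise.
\end{abstract}

\section{Introduction}

Prior information on the support of a sparse signal usually comes from time. In video, dynamic magnetic resonance imaging and array processing, one device measures many frames, and the active indices persist from frame to frame \cite{VL,FMSY}. Over a window of $L$ frames this gives the model
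\begin{equation}\label{model}
\bm y^{(t)}=\bm A\bm x^{(t)}+\bm v^{(t)},\qquad t=1,\ldots,L,
\end{equation}
or $\bm Y=\bm{AX}+\bm V$. Here $\bm A\in\R^{m\times n}$ is known, the vectors $\bm x^{(t)}$ are supported on one unknown set $T$ with $|T|=k$, and $\bm v^{(t)}$ is noise. The decoder also has a prior support $T_0$, with $|T\cap T_0|=g<k$ and $|T_0\setminus T|=b$. The case $T_0=\emptyset$ is allowed.

Most guarantees for efficient recovery use the following notion of Cand\`es and Tao \cite{CT}.

\begin{defi}
The restricted isometry constant (RIC) $\delta_p$ of $\bm A$ is the least $\delta\geq0$ such that $(1-\delta)\|\bm u\|_2^2\leq\|\bm{Au}\|_2^2\leq(1+\delta)\|\bm u\|_2^2$ whenever $\bm u$ has at most $p$ nonzero entries.
\end{defi}

For one frame, Herzet et al.\ \cite{HSIG} analyzed orthogonal matching pursuit started from $T_0$ in terms of coherence. Ge and Chen \cite{GC} then proved that it recovers every signal in $k-g$ iterations if
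\begin{equation}\label{GC}
\delta_{k+b+1}<\frac1{\sqrt{k-g+1}},
\end{equation}
and that this bound is sharp for that algorithm. On the other hand, generic coefficients are determined by the data as soon as any $k+b+1$ columns are linearly independent. This holds for almost every matrix with $k+b+1$ rows. The basic question is how much of the distance between these two conditions an efficient decoder can cover.

With many frames the answer is classical. After projecting out the columns in $T_0$, the MUSIC method \cite{FB} and rank aware greedy methods \cite{DE} succeed under linear independence alone if the rows of $\bm X$ in $T\setminus T_0$ have full rank. This requires $L\geq k-g$. With fewer frames, the guarantees we know place further conditions on $\bm A$. The average case analyses \cite{GRSV,ER} and the extensions of MUSIC \cite{KLY,LBJ} use coherence, restricted isometry or random matrices. For Gaussian matrices, $O(k)$ rows and $O(\log n)$ frames suffice \cite{BD}.

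Some obstacle for arbitrary matrices is to be expected. In the worst case, sparse solutions are hard even to approximate \cite{FKT}, and a loss nearly linear in the restricted condition number is unavoidable under a small-set expansion hypothesis \cite{LMW}. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat arbitrary matrices with a random support. Their result bounds the prediction error, with a sample size that grows like $k^4$, and does not recover the support.

In this paper the matrix and the support are both arbitrary. Only the values outside the prior support are random.

\begin{defi}\label{random}
Let $\nu,\rho\geq1$. We call $\bm X$ $(\nu,\rho)$-random if
\[
X_{it}=\sigma_i\xi_{it}\qquad(i\in T\setminus T_0,\ 1\leq t\leq L),
\]
where $\sigma_i\in[1,\rho]$ are unknown constants and the $\xi_{it}$ are independent, with mean $0$, variance $1$ and $\E e^{u\xi_{it}}\leq e^{\nu u^2/2}$ for all $u\in\R$. The rows in $T\cap T_0$ are arbitrary.
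\end{defi}

Our main result, Theorem \ref{main}, concerns such signals without noise. Suppose that any $k+b+1+\lfloor\theta(k-g)\rfloor$ columns of $\bm A$ are independent. Then, for fixed $\theta,\nu,\rho$, polylogarithmically many frames suffice to recover $\bm X$ with probability $0.9$. The conditioning of $\bm A$ enters only through a logarithm in the running time. Thus an arbitrarily small fraction of additional rows reduces the $k-g$ frames of MUSIC to $(\log n)^{O(1)}$, for every matrix in general position. To our knowledge this is new also for $T_0=\emptyset$.

In the same setting, Theorem \ref{ric} replaces the right side of \eqref{GC} by any constant below $1$ at the same order $k+b+1$, and Theorem \ref{sharp} shows that $1$ cannot be reached. Theorem \ref{noisy} treats polynomially small noise by a simpler algorithm, whose number of frames does depend on the RIC.

Several ingredients come from earlier work. Reweighting by normalized correlations with a whitened residual is close to sparse Bayesian learning \cite{WR}. Scaling columns to prescribed leverage scores goes back to Forster \cite{F}; see also \cite{CLM}. Doubling weights while controlling their sum is Clarkson's method \cite{Cl}. Adding noise so that data can be reused adaptively is the idea of \cite{DFH}, and keeping a separate account for each row resembles \cite{FZ}. The difficulty here is that an ill-conditioned matrix can reveal its true columns at many different scales, one after another, so fresh frames cannot be spent on every scale. We reuse the frames, and arrange that each true row is substantially exposed only polylogarithmically many times.

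Section \ref{s2} describes the algorithm and proves the lemmas. Section \ref{s3} treats the noiseless case and Section \ref{s4} the noisy case. Section \ref{s5} compares the conditions and states what is not proved.

\section{Notations and preliminaries}\label{s2}

We write $[n]=\{1,\ldots,n\}$, $\bm A'$ for the transpose, $\bm A_j$ for a column and $\bm A_J$ for a column submatrix. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the semidefinite order. The projection onto the orthogonal complement of the range of $\bm A_{T_0}$ is $\bm P^\perp$. Constants $c,C>0$ depend only on $\nu$. Given $\theta\in(0,1]$, put
\[
S=T\setminus T_0,\quad s=k-g,\quad K=s+1+\lfloor\theta s\rfloor,\quad K_0=g+b+K,\quad \eta=1/\lceil100/\theta\rceil .
\]
Thus $K_0=k+b+1+\lfloor\theta(k-g)\rfloor$, $K>(1+100\eta)s$ and $\eta\leq0.01$. The decoder knows $s,\theta,\nu,\rho$.

In this section, Lemma \ref{orders} excepted, any set of at most $K_0$ columns is assumed independent. Let
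\[
a=\max_j\|\bm A_j\|,\qquad \kappa=a\Big/\min_{1\leq|J|\leq K_0}\sigma_{\min}(\bm A_J).
\]
For $J\subseteq T_0^c$ with $|J|\leq K$ we have
\begin{equation}\label{proj}
\|\bm P^\perp\bm A_J\bm u\|=\min_{\bm w}\|\bm A_J\bm u+\bm A_{T_0}\bm w\|\geq\sigma_{\min}(\bm A_{T_0\cup J})\|\bm u\|.
\end{equation}

\subsection{The algorithm}

We first remove the prior support and the unknown scales. The \emph{atoms} are the vectors
\[
2^e\bm P^\perp\bm A_j/(\rho a),\qquad j\notin T_0,\quad e=0,\ldots,\lfloor\log_2\rho\rfloor .
\]
List them as $\bm a_1,\ldots,\bm a_N$. They are nonzero, their norms are at most $1$, and $N\leq n\log_2(2\rho)$. Identify $i\in S$ with its atom of exponent $e_i=\lfloor\log_2\sigma_i\rfloor$. In the noiseless case,
\begin{equation}\label{Z}
\bm Z:=\frac{\sqrt{2/L}}{\rho a}\bm P^\perp\bm Y=\sum_{i\in S}\bm a_i\bm z_i',\qquad
\bm z_i=\sqrt{2/L}\;2^{-e_i}\sigma_i(\xi_{i1},\ldots,\xi_{iL})'.
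\end{equation}
The $\bm z_i$ are independent. Bernstein's inequality and the sub-Gaussian tail bound give, for every fixed unit vector $\bm u$,
\begin{equation}\label{rows}
\PP(\|\bm z_i\|\notin[1,4])\leq2e^{-cL},\qquad
\PP(\langle\bm z_i,\bm u\rangle^2>\eta)\leq2e^{-\eta L/(16\nu)}.
\end{equation}

For a positive definite $\bm H$ define
\[
d_j(\bm H)=\bm a_j'\bm H\bm a_j,\qquad r_j(\bm H)=\frac{\|\bm Z'\bm H\bm a_j\|^2}{d_j(\bm H)},\qquad \mathcal E(\bm H)=\tr(\bm Z'\bm H\bm Z).
\]
All three are homogeneous of degree one in $\bm H$, and $r_j(\bm H)\leq\mathcal E(\bm H)$. The parameters are
\[
\lambda=\lceil C_0\log_2(N/\eta)\rceil,\quad Q=2^\lambda,\quad h_*=\lambda^2/\eta,\quad \alpha=16h_*/\eta,\quad \Theta=32\alpha N^2,
\]
\[
N_*=(N\lambda+1000h_*)h_*\Theta,\qquad E_*=10^5\lambda^7/\eta^4,\qquad \mu=\eta/(512\nu E_*).
\]
Since $N_*$ is a fixed polynomial in $N,\lambda,1/\eta$, we can choose the absolute constant $C_0$ so that
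\begin{equation}\label{Q}
N_*^4\leq Q.
\end{equation}
All comparisons of $Q$ with the other parameters below follow from \eqref{Q}.

The algorithm is given in Table 1. It keeps a set $\CC$ of candidate atoms and a mass $c_j$ for each of them. The mass is a fractional membership in the prior support: it limits how far the atom is projected out before the data are examined.

\begin{center}Table 1:\quad Recovery from noiseless frames\end{center}
\hrule\medskip
\noindent\textbf{Initialize} $\CC=[N]$ and $c_j=1/N$.

\smallskip\noindent\textbf{While} the atoms in $\CC$ span at least $K$ dimensions, perform one round, consisting of step 1 and then step 2 or step 3.
\begin{enumerate}
\item (Balancing) Set $\omega=1/N$ and $w_j=1/N$ for $j\in\CC$. For the current weights write
\[
\bm G=\Big(\bm I+\sum_{j\in\CC}w_j\bm a_j\bm a_j'\Big)^{-1},\qquad l_j=w_jd_j(\bm G),\qquad D=\max_{j\in\CC}d_j(\bm G).
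\]
Repeat the following. Double $\omega$. As long as some $j\in\CC$ has $w_j<\omega$ and $l_j<c_j/2$, double that $w_j$. Then go to step 2 if $\omega D\geq Q^\lambda$, and otherwise go to step 3 if $\sum_{j\in\CC}l_j\geq(1+15\eta)s$.
\item (Growth round) Draw $q$ with $\PP(q=p)=2^{-p}$, $p\geq1$. Abort if $q>\lambda$. Put $\bm H_0=\bm G/D$ and run $\mathrm{Probe}(\bm H_0,q\lambda)$. Double $c_j$ for each remaining $j\in\CC$ with $d_j(\bm H_0)\geq Q^{1-q}$.
\item (Pruning round) Abort if $1000h_*$ pruning rounds have already been run. Otherwise put $\bm H_0=\bm G/D$ and run $\mathrm{Probe}(\bm H_0,h_*)$.
\end{enumerate}
\noindent\textbf{Output} the least squares solution $\hat{\bm X}$ supported on $T_0$ and the columns that have an atom in $\CC$.
\medskip\hrule\medskip
\noindent$\mathrm{Probe}(\bm H_0,h)$. Set $\gamma_j=1/N$ for $j\in\CC$. For the current weights write
\begin{equation}\label{H}
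\bm H=\Big(\bm H_0^{-1}+\sum_{j\in\CC}\gamma_j\bm a_j\bm a_j'\Big)^{-1},\qquad \Phi=\ln\det\bm H_0-\ln\det\bm H .
\end{equation}
In each stage $e=1,\ldots,h$, repeat $\Theta$ times: draw $u$ uniformly from $[\Theta]$, run $\mathrm{Test}(2^e\bm H/u)$, and multiply $\gamma_j$ by $1+\eta$ for every flagged $j$. At the end delete from $\CC$ every $j$ with $d_j(\bm H)>\alpha2^{-h}$.

\medskip\noindent$\mathrm{Test}(\bm M)$. Take the Cholesky factorization $\bm M=\bm F'\bm F$. Form $\bm W=\sqrt\mu\,\bm{FZ}+\bm\Gamma$, where $\bm\Gamma$ has fresh independent $\mathcal N(0,1/L)$ entries. Flag every $j\in\CC$ with $\|\bm W'\bm F\bm a_j\|^2\geq(1+\mu)d_j(\bm M)$.
\medskip\hrule

\subsection{Deterministic lemmas}

\begin{lem}\label{rew}
Let $\bm H_0$ be positive definite, let $\gamma_j\geq0$, and define $\bm H,\Phi$ by \eqref{H}.
\begin{enumerate}
\item[(i)] $\bm H$ decreases as the weights increase, $\sum_j\gamma_j\bm H\bm a_j\bm a_j'\bm H\preceq\bm H$, and $\gamma_jd_j(\bm H)\leq1$.
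\item[(ii)] Adding $\Delta_j\geq0$ to each $\gamma_j$ increases $\Phi$ by at most $\sum_j\Delta_jd_j(\bm H)$.
\item[(iii)] If $\bm B\succeq0$ and $\tr(\bm{HB})\leq1$, then $\ln\det(\bm I+\bm H_0\bm B)\leq\Phi+1$.
\end{enumerate}
\end{lem}
\begin{proof}
Inversion reverses the semidefinite order. Multiplying $\sum_j\gamma_j\bm a_j\bm a_j'\preceq\bm H^{-1}$ by $\bm H$ on both sides gives the second claim of (i), and evaluating it at $\bm a_j$ gives the third. For every $\bm B\succeq0$,
\[
\ln\det(\bm H_0^{-1}+\bm B)\leq\ln\det(\bm H^{-1}+\bm B)\leq\ln\det\bm H^{-1}+\tr(\bm{HB}).
\]
This gives (ii) and (iii).
\end{proof}

\begin{lem}\label{det}
The following hold for any data matrix $\bm Z$ and any outcomes of the tests.
\begin{enumerate}
\item[(i)] After balancing, $l_j\leq c_j$ for all $j\in\CC$. If $c_j$ is doubled in a growth round, then $w_jD\leq Q^{q-1}$, and $c_j\leq2l_j$ before the doubling. No mass is doubled more than $\lambda-2$ times.
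\item[(ii)] If every $j\in J$ survives $\mathrm{Probe}(\bm H_0,h)$ and has $w_jD\leq U$, then the final value of $\Phi$ satisfies
\begin{equation}\label{surv}
\Big(\sum_{j\in J}l_j\Big)\ln\frac{2^h}{U\sqrt Q}\leq\Phi+1.
\end{equation}
\item[(iii)] There are at most $N_*$ tests. The number of operations is polynomial in $m$, $n$, $L$, $1/\theta$ and $\log(2\rho\kappa)$.
\end{enumerate}
\end{lem}

Here an operation is an arithmetic operation, a comparison, a square root or a random draw.

\begin{proof}
(i) Initially $l_j\leq1/N\leq c_j$. Doubling $w_j$ at most doubles $l_j$ and increases no other $l_i$, so $l_j\leq c_j$ persists. Suppose that $d_j(\bm H_0)\geq Q^{1-q}$ in a growth round. Since $w_jD\,d_j(\bm H_0)=l_j\leq1$, we get $w_jD\leq Q^{q-1}<\omega D$. Hence $w_j<\omega$, which forces $c_j\leq2l_j\leq2$. So there are at most $\log_2(4N)\leq\lambda-2$ doublings of $c_j$.

(ii) Let $z=2^h/(U\sqrt Q)$ and $\bm B=z\sum_{j\in J}w_jD\,\bm a_j\bm a_j'$. Then $\tr(\bm{HB})\leq N\alpha/\sqrt Q\leq1$. Since $\bm B/z\preceq\bm H_0^{-1}$, the eigenvalues of $\bm H_0\bm B/z$ lie in $[0,1]$, and their sum is $\sum_Jl_j$. Apply Lemma \ref{rew}(iii) and the inequality $\ln(1+zx)\geq x\ln(1+z)$ on $[0,1]$.

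(iii) Choose $K$ independent atoms in $\CC$. They come from distinct columns, so by \eqref{proj} their least singular value is at least $1/(\rho\kappa)$. Let $\bm\Pi$ project onto their span. As long as $\sum_jl_j=\tr(\bm I-\bm G)<(1+15\eta)s$,
\[
KD\geq(\rho\kappa)^{-2}\tr(\bm{\Pi G})\geq(\rho\kappa)^{-2}\big(K-(1+15\eta)s\big)\geq\eta K(\rho\kappa)^{-2}.
\]
Thus balancing ends once $\omega\geq Q^\lambda(\rho\kappa)^2/\eta$. Since $w_j\leq\omega$, it uses polynomially many doublings. A completed growth round deletes an atom with $d_j(\bm H_0)=1$ or doubles its mass. So there are at most $N\lambda$ growth rounds. There are at most $1000h_*$ pruning rounds, and each probe makes at most $h_*\Theta$ tests.
\end{proof}

The next lemma is a variant of a comparison of Cai and Zhang \cite{CZ}.

\begin{lem}\label{orders}
For every matrix and all integers $p\geq2$, $r\geq0$, we have $\delta_{p+r}\leq\big(1+\frac{2r}{p-1}\big)\delta_p$.
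\end{lem}
\begin{proof}
We may assume $p+r\leq n$. Let $|J|=p+r$, let $\bm B=\bm A_J'\bm A_J-\bm I$, and let $\bm\Delta$ be the diagonal part of $\bm B$. Restrict a vector to a uniformly random $p$-subset of $J$, apply the definition of $\delta_p$, and average. This shows that $\tau\bm B+(1-\tau)\bm\Delta$ has spectral norm at most $\delta_p$, where $\tau=(p-1)/(p+r-1)$. The norm of $\bm\Delta$ is at most $\delta_p$, so that of $\bm B$ is at most $(2/\tau-1)\delta_p$.
\end{proof}

\subsection{Probabilistic lemmas}

Call $\mathrm{Test}(\bm M)$ \emph{accurate} if it flags every $j\in\CC$ with $r_j(\bm M)\geq1+\eta$ and no $j$ with $r_j(\bm M)\leq1-\eta$. Call $\bm M$ \emph{faithful to} $i\in S$ if
\begin{equation}\label{faith}
r_i(\bm M)\geq(1-\eta)\|\bm z_i\|^2d_i(\bm M).
\end{equation}
This says that the other true atoms do not cancel atom $i$. It is invariant under scaling of $\bm M$. The \emph{exposure} of $i$ at a given moment is the sum of $d_i(\bm M)$ over all previous tests.

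\begin{lem}\label{reuse}
Let $L\geq C\lambda^{15}/\eta^{12}$. With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item[(i)] $1\leq\|\bm z_i\|\leq4$ for all $i\in S$.
\item[(ii)] Every test is accurate.
\item[(iii)] For each $i\in S$, every matrix submitted to a test while the exposure of $i$ is at most $E_*$ is faithful to $i$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i) use \eqref{rows}. For (ii), condition on $\bm Z$ and the past. The statistic $\|\bm W'\bm F\bm a_j\|^2/d_j(\bm M)$ has the law of
\[
\mu r+2\sqrt{\mu r}\,\zeta_1+\|\bm\zeta\|^2,\qquad r=r_j(\bm M),\quad\bm\zeta\sim\mathcal N(\bm0,\bm I_L/L).
\]
Let $\tau=\eta\mu/8$. Outside probability $4e^{-L\tau^2/8}\leq1/Q$, both $|\zeta_1|$ and $|\|\bm\zeta\|^2-1|$ are at most $\tau$. The statistic is then within $\tau(2+\mu r)$ of $1+\mu r$. This puts it above $1+\mu$ if $r\geq1+\eta$, and below $1+\mu$ if $r\leq1-\eta$.

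For (iii), fix $i$ and condition on the other rows. Record the draws $q,u$ and the matrices $\bm W$. Stop the record just before the matrix $\bm W$ of the first test that would take the exposure of $i$ above $E_*$. The record determines all matrices mentioned in (iii). Let $\PP_{\bm z}$ be its law when $\bm z_i=\bm z$.

Passing from $\bm z_i=\bm0$ to $\bm z_i=\bm z$ shifts the conditional mean of $\bm W$ by $\sqrt\mu\,\bm F\bm a_i\bm z'$. The likelihood ratio of this one test therefore has conditional second moment $\exp(L\mu d_i(\bm M)\|\bm z\|^2)$ under $\PP_{\bm0}$. The squared likelihood ratio of the record, divided by the product of these factors, is a martingale of mean one. For $\|\bm z\|\leq4$ it follows that
\[
\E_{\bm0}(d\PP_{\bm z}/d\PP_{\bm0})^2\leq e^{16L\mu E_*}.
\]

For each matrix in question, $\bm Z'\bm M\bm a_i=d_i(\bm M)\bm z_i+\bm p$, where $\bm p$ is determined by the record and the other rows. Let $B_{\bm z}$ be the set of records for which some such $\bm p$ has $\langle\bm z,\bm p\rangle^2>\eta\|\bm p\|^2$. The law $\PP_{\bm0}$ does not involve $\bm z_i$. By the Cauchy--Schwarz inequality and \eqref{rows},
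\begin{align*}
\E\big[\mathbf 1_{\{\|\bm z_i\|\leq4\}}\PP_{\bm z_i}(B_{\bm z_i})\big]
&\leq e^{8L\mu E_*}\big(\E\,\PP_{\bm0}(B_{\bm z_i})\big)^{1/2}\\
&\leq\sqrt{2N_*}\,e^{-\eta L/(64\nu)}\leq1/Q.
\end{align*}
Outside $B_{\bm z_i}$, projecting orthogonally to $\bm p$ gives $\|\bm Z'\bm M\bm a_i\|^2\geq d_i(\bm M)^2(\|\bm z_i\|^2-\eta)$. Together with (i), this is \eqref{faith}. A union bound over atoms and tests, using \eqref{Q}, finishes the proof.
\end{proof}

To take expectations we introduce the \emph{supervised run}, which is used only in the analysis. It has the same data and random numbers as the algorithm, with three changes.
\begin{enumerate}
\item[(a)] Flags that violate accuracy are corrected.
\item[(b)] Before each draw of $u$, it halts if $\bm H$ is not faithful to every $i\in S$.
\item[(c)] At the end of each stage, before any deletion, it halts if fewer than $\alpha/8$ of the draws in that stage were at most $\alpha/4$.
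\end{enumerate}
Lemma \ref{det} applies to this run too. We say that $\mathrm{Probe}(\bm H_0,h)$ \emph{reaches} $i\in S$ if $2^hd_i(\bm H_0)\geq1/Q$.

\begin{lem}\label{probe}
Fix $\bm Z$ as in \eqref{Z} with $1\leq\|\bm z_i\|\leq4$ for all $i\in S$. Suppose that the supervised run enters $\mathrm{Probe}(\bm H_0,h)$ with $S\subseteq\CC$, and that this probe reaches $s'$ indices.
\begin{enumerate}
\item[(i)] During stage $e$, $2^ed_i(\bm H)\leq2\alpha$ for all $i\in S$. No index of $S$ is deleted.
\item[(ii)] If $s'=0$, every survivor has $d_j(\bm H_0)\leq2\alpha2^{-h}$.
\item[(iii)] Conditionally on the past, the value of $\Phi$ when the probe ends or halts satisfies
\[
\E[\Phi+1]\leq(1+10\eta)\max\{s',1\}\,(h+3\lambda)\ln2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Recall that $d_j(\bm H_0)\leq1$ for $j\in\CC$ and that $h\leq h_*$.

(i) Suppose that stage $e$ ends without a halt and with $2^ed_i(\bm H)>\alpha$. Since $\bm H$ decreases, \eqref{faith} gives $r_i(2^e\bm H)\geq(1-\eta)\alpha$ throughout the stage. Thus $i$ was flagged whenever $u\leq\alpha/4$, and
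\[
\gamma_i\geq(1+\eta)^{\alpha/8}/N\geq2^{2h_*}/N\geq2^e .
\]
Lemma \ref{rew}(i) now gives $2^ed_i(\bm H)\leq1$, a contradiction. So $2^ed_i(\bm H)\leq\alpha$ after every completed stage, and also for $e=0$. This proves (i).

In the rest of the proof, $d_j,r_j,\mathcal E$ are evaluated at $2^e\bm H$. By the triangle inequality and (i),
\begin{equation}\label{crude}
r_j\leq\mathcal E\leq\Big(\sum_{i\in S}\|\bm z_i\|\sqrt{d_i}\Big)^2\leq32\alpha N^2=\Theta .
\end{equation}

(ii) If $s'=0$, the same inequality gives $r_j\leq16N^2/Q<1-\eta$. Nothing is flagged, the weights stay at $1/N$, and $\bm H\succeq\bm H_0/2$.

(iii) By the proof of (ii), $\Phi\leq1$ if $s'=0$. Assume $s'\geq1$ and consider one step that is not halted by rule (b). Let $p_j$ be the conditional probability that $j$ is flagged. Accuracy and \eqref{crude} give
\begin{equation}\label{flags}
\frac1\Theta\Big(\frac{r_j}{1+\eta}-1\Big)\leq p_j\leq\frac{r_j}{(1-\eta)\Theta}.
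\end{equation}
By Lemma \ref{rew}(i), $\sum_j\gamma_jd_j(\bm H)r_j\leq\mathcal E$. By Lemma \ref{rew}(ii), the expected increase of $\Phi$ is therefore at most
\begin{equation}\label{cost}
\eta\sum_j\gamma_jd_j(\bm H)p_j\leq\frac{\eta\,\mathcal E}{(1-\eta)\Theta}.
\end{equation}

We charge this increase to the flags of true atoms. Call $i\in S$ active at this step if $d_i\geq1/Q$. Active indices are reached by the probe. From \eqref{Z},
\[
\mathcal E=\sum_{i\in S}\langle\bm z_i,\bm Z'(2^e\bm H)\bm a_i\rangle\leq\sum_{i\in S}\|\bm z_i\|\sqrt{d_ir_i}.
\]
The inactive terms sum to at most $4N\sqrt{\Theta/Q}\leq1$. By \eqref{faith} and \eqref{flags}, an active term is at most $(1+\eta)r_i\leq(1+\eta)^2(\Theta p_i+1)$. Hence \eqref{cost} is at most
\begin{equation}\label{charge}
\frac{(1+\eta)^2}{1-\eta}\Big(\eta\sum_{i\ \mathrm{active}}p_i+\frac{2\eta s'}\Theta\Big).
\end{equation}
An active index has $\gamma_i\leq1/d_i(\bm H)\leq Q2^h$. Therefore $\eta$ times the number of its flags at active steps is at most
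\[
\eta+\frac{\eta\ln(NQ2^h)}{\ln(1+\eta)}\leq\eta+(1+\eta)(h+2\lambda)\ln2.
\]
Initially $\Phi\leq1$. Summing \eqref{charge} over at most $h\Theta$ steps gives
\[
\E[\Phi+1]\leq2+\frac{(1+\eta)^2}{1-\eta}\,s'\big(\eta+(1+\eta)(h+2\lambda)\ln2+2\eta h\big).
\]
Since $\eta\leq0.01$ and $\lambda\geq10$, this implies (iii).
\end{proof}

\section{Exact recovery conditions in the noiseless case}\label{s3}

We first prove the main theorem. Its consequence for the RIC and the sharpness statement follow.

\begin{thm}\label{main}
Let $|T|=k$, $|T\cap T_0|=g<k$, $|T_0\setminus T|=b$ and $0<\theta\leq1$. Suppose that every set of at most $k+b+1+\lfloor\theta(k-g)\rfloor$ columns of $\bm A$ is linearly independent. Let $\bm X$ be $(\nu,\rho)$-random, let $\bm Y=\bm{AX}$, and assume
\begin{equation}\label{frames}
L\geq C\theta^{-12}\ln^{15}\frac{2n\log_2(2\rho)}{\theta}.
\end{equation}
Then the algorithm in Table 1 returns $\hat{\bm X}=\bm X$ with probability at least $0.9$. It uses a number of operations polynomial in $m$, $n$, $L$ and $\log(2\rho\kappa)$.
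\end{thm}

\begin{proof}
The operation count is Lemma \ref{det}(iii), and \eqref{frames} implies the hypothesis of Lemma \ref{reuse}. In Parts I--IV we fix $\bm Z$ with $1\leq\|\bm z_i\|\leq4$ for all $i\in S$ and study the supervised run. By Lemma \ref{probe}(i), $S\subseteq\CC$ throughout that run.

\medskip\noindent Part I: \emph{few growth rounds reach a given true atom.}
Fix $i\in S$. After balancing in a growth round, the condition $Q^qd_i(\bm H_0)\geq1/Q$ reads $q\geq q_0$, for an integer $q_0\geq1$ determined by the past. Let $n_i$ count the growth rounds with $q\geq q_0$, including a possible aborted one. Call such a round successful if $q\geq q_0+2$. Given the past and $q\geq q_0$, this has probability exactly $1/4$.

In a successful round $d_i(\bm H_0)\geq Q^{1-q}$, so $c_i$ is doubled unless the run stops. By Lemma \ref{det}(i), there are at most $\lambda$ successful rounds. Consequently
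\begin{equation}\label{ni}
\E n_i\leq4\lambda,\qquad
\PP(n_i\geq16\lambda)\leq\PP\big(\mathrm{Bin}(16\lambda,\tfrac14)\leq\lambda\big)\leq e^{-9\lambda/8}\leq1/Q.
\end{equation}

\medskip\noindent Part II: \emph{little mass is created.}
Consider a growth round with $q\leq\lambda$ whose probe reaches $s'$ indices. If $s'=0$, no mass is doubled, by Lemma \ref{probe}(ii) and $2\alpha<Q$. Otherwise use Lemma \ref{det}(i), and \eqref{surv} with $U=Q^{q-1}$ and $2^h=Q^q$. They show that the added mass is at most $4(\Phi+1)/(\lambda\ln2)$. By Lemma \ref{probe}(iii), its expectation given the past and $q$ is at most $4.4(q+3)s'\leq9\lambda s'$.

Let $\mathcal M$ be the initial mass $1$ plus all mass ever added. The sum of $s'$ over the growth rounds is at most $\sum_in_i$. So \eqref{ni} gives
\begin{equation}\label{mass}
\E\mathcal M\leq1+36\lambda^2s.
\end{equation}

\medskip\noindent Part III: \emph{there are few pruning rounds.}
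In a pruning round, $w_jD\leq\omega D<Q^\lambda$ for all $j\in\CC$. Apply \eqref{surv} with $U=Q^\lambda$. The sum of $l_j$ over the survivors is then at most
\[
\Psi:=\frac{\Phi+1}{(1-2\eta)h_*\ln2}.
\]
Since $h_*+3\lambda\leq(1+\eta)h_*$, Lemma \ref{probe}(iii) bounds the conditional expectation of $\Psi$ by
\[
\frac{(1+10\eta)(1+\eta)}{1-2\eta}\,s\leq(1+14\eta)s.
\]
Before the probe, $\sum_jl_j\geq(1+15\eta)s$ and $c_j\geq l_j$. A completed pruning round therefore deletes mass at least $(1+15\eta)s-\Psi$.

Let $N_{\rm p}$ be the number of pruning probes started. All but possibly the last are completed, and the total deleted mass is at most $\mathcal M$. Taking expectations,
\[
(1+15\eta)s\,(\E N_{\rm p}-1)\leq\E\mathcal M+(1+14\eta)s\,\E N_{\rm p}.
\]
With \eqref{mass} this gives $\E N_{\rm p}\leq37\lambda^2/\eta=37h_*$. By Markov's inequality, step 3 aborts with probability at most $0.037$.

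\medskip\noindent Part IV: \emph{the exposures stay below $E_*$.}
Call a stage regular if at least $\alpha/8$ of its $\Theta$ draws are at most $\alpha/4$, and the sum of $1/u$ over its draws is at most $3\lambda$. (If the run halts within a stage, complete its draws independently.) The first requirement fails with probability at most $e^{-\alpha/32}\leq1/Q$, by Chernoff's bound. For the second,
\[
\E\exp\Big(\sum1/u\Big)\leq\exp\Big(2\sum_{p=1}^\Theta1/p\Big)\leq e^{2+2\ln\Theta}\leq e^\lambda,
\]
so it also fails with probability at most $1/Q$. Step 2 aborts with probability $1/Q$ in each growth round. By \eqref{Q}, \eqref{ni} and Part III, with probability at least $0.95$ there is no abort, all stages are regular, and $n_i<16\lambda$ for all $i\in S$.

On this event, Lemma \ref{probe}(i) shows that each probe adds at most $h_*\cdot2\alpha\cdot3\lambda$ to the exposure of $i$. A test in a probe that does not reach $i$ adds less than $1/Q$. The total exposure of $i$ is therefore at most
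\[
(16\lambda+1000h_*)\,6\alpha\lambda h_*+N_*/Q\leq1016\cdot96\,\lambda^7/\eta^4+1\leq E_*.
\]

\medskip\noindent Part V: \emph{return to the algorithm.}
With probability at least $0.9$, the events of Part IV and Lemma \ref{reuse} both occur. All tests of the algorithm are then accurate, so the supervised run agrees with the algorithm until it halts. Rule (c) does not halt it, because all stages are regular. If rule (b) halted it, the algorithm would next submit a matrix unfaithful to some $i$ whose exposure is at most $E_*$. This contradicts Lemma \ref{reuse}(iii).

The algorithm thus ends without aborting, with $S\subseteq\CC$, and the atoms in $\CC$ span fewer than $K$ dimensions. By \eqref{proj}, atoms from $K$ distinct columns are independent. So the set $\hat S$ of columns with an atom in $\CC$ has $|\hat S|<K$. Now $T\subseteq T_0\cup\hat S$ and $\bm A_{T_0\cup\hat S}$ has full column rank. Least squares returns $\bm X$.
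\end{proof}

\textbf{Remark 1.} Suppose that every $m$ columns of $\bm A$ are independent. Then Theorem \ref{main} applies as soon as $m\geq k+b+1+\theta(k-g)$, or $m\geq(1+\theta)k+1$ without a prior support. This includes real Vandermonde matrices with arbitrarily close distinct nodes.

\textbf{Remark 2.} Running the algorithm on $R$ disjoint groups of frames, and taking the remainder support found most often, lowers the failure probability to $e^{-0.3R}$.

\begin{thm}\label{ric}
Let $T,T_0,\bm X$ be as in Theorem \ref{main} and let $\bm Y=\bm{AX}$. Suppose that
\[
\delta_{k+b+1}\leq\delta<1
\]
for a known $\delta$. If \eqref{frames} holds with $\theta=(1-\delta)/2$, then the algorithm in Table 1 recovers $\bm X$ with probability at least $0.9$, in a number of operations polynomial in $m$, $n$, $L$ and $\log(2\rho)$.
\end{thm}
\begin{proof}
Lemma \ref{orders} with $p=k+b+1$ and $r=\lfloor\theta s\rfloor$ gives $\delta_{K_0}\leq(1+2\theta)\delta=1-(1-\delta)^2$. So Theorem \ref{main} applies, with $\kappa\leq\sqrt2/(1-\delta)$.
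\end{proof}

The last theorem of this section shows that the threshold in Theorem \ref{ric} is optimal. It also shows that for $b=0$ the number of independent columns in Theorem \ref{main} is optimal up to the term $\theta(k-g)$.

\begin{thm}\label{sharp}
Let $0\leq g<k$, $b\geq0$ and $L\geq1$, and let the nonzero values be independent standard Gaussians.
\begin{enumerate}
\item[(i)] There are a matrix with $\delta_{k+b+1}=1$, a prior support, and two supports with parameters $k,g,b$, such that no decoder succeeds with probability above $1/2$ on both.
\item[(ii)] If $b=0$, there is a matrix in which any $k$ columns are independent and for which the same holds with $0.6$ in place of $1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $T_0=\{k-g+1,\ldots,k+b\}$, and take the supports $[k]$ and $\{2,\ldots,k\}\cup\{k+b+1\}$. For (i) let $\bm A=(\bm I_{k+b}\ \ \bm e_1)$. The extreme eigenvalues of $\bm A'\bm A$ are $0$ and $2$, so $\delta_{k+b+1}=1$. The two supports give the same law of $\bm Y$.

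For (ii) replace the last column by $\bm e_1+\tau(1,\ldots,1)'$ with $\tau>0$. All its entries are nonzero, so any $k$ columns are independent. Under either support the frames are independent Gaussian vectors whose covariance tends to $\bm I_k$ as $\tau\to0$. For small $\tau$ the two laws of $\bm Y$ are within $0.2$ in total variation.
\end{proof}

\section{Recovery of the remainder support $T\setminus T_0$ in the noisy case}\label{s4}

With noise, some dependence on the conditioning is unavoidable. Once the number of frames may depend on it too, each frame need be used only once. Assume $\delta_{K_0}\leq\delta<1$ for a known $\delta$. In this section
\[
\bm a_j=\bm P^\perp\bm A_j/\sqrt2\quad(j\notin T_0),\qquad \bm y_t=\bm P^\perp\bm y^{(t)}/\sqrt2,
\]
so $\|\bm a_j\|\leq1$. Because the $\xi_{it}$ are independent and sub-Gaussian, there is $\beta=\beta(\nu)\geq1$ such that
\begin{equation}\label{four}
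\E f^4\leq\beta(\E f^2)^2\quad\text{for every affine function $f$ of the $\xi_{it}$}.
\end{equation}
Put
\[
\Lambda=\Big\lceil\frac C\eta\ln\frac{2n\rho}{\eta(1-\delta)}\Big\rceil,\qquad R=\lceil7\beta\Lambda/\eta\rceil,\qquad L_0=2\Lambda R,\qquad\tau_t=e^{-\Lambda+t/R},
\]
where $C$ is large enough that
\begin{equation}\label{Lam}
\eta\Lambda\geq\max\Big\{200,\ \ 3+\ln(100n^2\rho^2L_0),\ \ \ln\frac{2K}{1-\delta}\Big\}.
\end{equation}

\begin{center}Table 2:\quad Recovery from noisy frames\end{center}
\hrule\medskip
\noindent\textbf{Initialize} $\gamma_j=1/n$ for $j\notin T_0$. Write $\bm H=(\bm I+\sum_j\gamma_j\bm a_j\bm a_j')^{-1}$ for the current weights.

\smallskip\noindent\textbf{For} $t=1,\ldots,L_0$, update all weights simultaneously by
\[
\gamma_j\leftarrow\gamma_j(1+\zeta_{jt}^2),\qquad\zeta_{jt}=\sqrt{\tau_t/d_j(\bm H)}\ \bm a_j'\bm H\bm y_t.
\]
\noindent\textbf{Output} $\hat S=\{j\notin T_0:d_j(\bm H)\leq e^{-\Lambda}\}$ and the least squares solution $\hat{\bm X}$ on $T_0\cup\hat S$.
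\medskip\hrule\medskip

\begin{thm}\label{noisy}
Let $T,T_0,\theta,\bm X$ be as in Theorem \ref{main}, and suppose that $\delta_{k+b+1+\lfloor\theta(k-g)\rfloor}\leq\delta<1$. Assume
\[
L\geq L_0=O\Big(\theta^{-3}\ln^2\frac{2n\rho}{\theta(1-\delta)}\Big),\qquad\|\bm v^{(t)}\|\leq\varepsilon\leq e^{-\Lambda}\quad\text{for all }t.
\]
The noise may depend on the present and the past, but the vector $(\xi_{it})_{i\in S}$ is assumed independent of all earlier signals and noise. With probability at least $0.9$, the algorithm in Table 2 gives
\[
\|\hat{\bm x}^{(t)}-\bm x^{(t)}\|\leq\frac\varepsilon{\sqrt{1-\delta}}\ \text{ for all }t,\qquad
T\setminus T_0=\Big\{j\in\hat S:\frac1L\sum_{t=1}^L\hat X_{jt}^2>\frac19\Big\}.
\]
\end{thm}

\begin{proof}
We first show $S\subseteq\hat S$, and then $|\hat S|<K$. A bar over $\bm y_t$ or $\zeta_{it}$ means that the noise of frame $t$ is omitted, with $\bm H$ unchanged. Since $\tau_t\leq e^\Lambda$ and $\bm H\preceq\bm I$, we have $|\zeta_{it}-\bar\zeta_{it}|\leq e^{-\Lambda/2}\leq1/L_0$.

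\medskip\noindent Part I.
For $i\in S$ let $\alpha_{it}=\tau_t\sigma_i^2d_i(\bm H)$, evaluated before step $t$, and let $\phi(x)=x/(1+\beta x)$. Conditionally on the past, $z=\bar\zeta_{it}^2$ has mean at least $\alpha_{it}$. The Cauchy--Schwarz inequality and \eqref{four} give
\[
\E\frac z{1+z}\geq\frac{(\E z)^2}{\E z+\E z^2}\geq\phi(\alpha_{it}).
\]
Hence $\prod_{u\leq t}e^{\phi(\alpha_{iu})}/(1+\bar\zeta_{iu}^2)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $0.99$ it stays below $100n$ for all $i\in S$. The function $\ln(1+x^2)$ is $1$-Lipschitz. So on this event, after every step $t$,
\[
\sum_{u\leq t}\phi(\alpha_{iu})\leq\ln(100n^2\gamma_i)+1.
\]
Apply this just before the last step with $\alpha_{it}\geq1/L_0$, if there is one. At that moment $\gamma_i\leq1/d_i(\bm H)\leq L_0\rho^2e^\Lambda$. That step contributes at most $1$, and so do all later steps together. By \eqref{Lam},
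\begin{equation}\label{phi}
\sum_{t=1}^{L_0}\phi(\alpha_{it})\leq(1+\eta)\Lambda.
\end{equation}

We claim that $\alpha_{it}\leq\eta/\beta$ for all $t$. For $t\leq R$ this follows from $\alpha_{it}\leq e^{1-\Lambda}\rho^2$ and \eqref{Lam}. If it failed at some $t>R$, then $\alpha_{iu}\geq\eta/(e\beta)$ at the preceding $R$ steps, because $\bm H$ decreases. The sum in \eqref{phi} would be at least $R\eta/(3\beta)>2\Lambda$, which is impossible. Therefore
\begin{equation}\label{alpha}
\alpha_{it}\leq\eta/\beta,\qquad\sum_{t=1}^{L_0}\alpha_{it}\leq(1+\eta)^2\Lambda.
\end{equation}
Taking $t=L_0$ shows that $S\subseteq\hat S$.

\medskip\noindent Part II.
Let $\Phi=-\ln\det\bm H$, which starts at a value at most $1$. By Lemma \ref{rew}, step $t$ increases it by at most
\[
\sum_j\gamma_jd_j(\bm H)\zeta_{jt}^2\leq\tau_t\bm y_t'\bm H\bm y_t\leq(1+\eta)U_t+2e^{-\Lambda}/\eta,\qquad U_t=\tau_t\bar{\bm y}_t'\bm H\bar{\bm y}_t.
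\]
The last terms sum to at most $1$, by \eqref{Lam}. The conditional mean of $U_t$ is $m_t=\sum_{i\in S}\alpha_{it}$. By \eqref{four} and Minkowski's inequality, its conditional second moment is at most $\beta m_t^2$.

Stop the martingale $\sum_t(U_t-m_t)$ before the first step with $m_t>\eta s/\beta$ or $\sum_{u\leq t}m_u>2s\Lambda$. This rule is predictable, and it never applies when \eqref{alpha} holds. The stopped martingale has variance at most $2\eta s^2\Lambda$. Its final value therefore exceeds $\eta s\Lambda$ with probability at most $2/(\eta\Lambda)\leq0.01$. Outside this event, \eqref{alpha} gives
\[
\Phi+1\leq3+(1+\eta)\big((1+\eta)^2+\eta\big)s\Lambda\leq(1+5\eta)s\Lambda .
\]

Suppose that $\hat S$ contains a set $J$ of size $K$. Apply Lemma \ref{rew}(iii) with $\bm B=(e^\Lambda/K)\sum_{j\in J}\bm a_j\bm a_j'$. By \eqref{proj} and \eqref{Lam},
\[
\Phi+1\geq K\ln\frac{(1-\delta)e^\Lambda}{2K}\geq(1-\eta)K\Lambda.
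\]
This contradicts $K>(1+100\eta)s$. So $|\hat S|<K$ and $T\subseteq T_0\cup\hat S$, and the least squares error in each frame is at most $\varepsilon/\sqrt{1-\delta}\leq1/4$.

Finally, by Bernstein's inequality, with probability at least $0.99$ every row of $\bm X$ in $S$ has root mean square at least $1/\sqrt2$. The rows of $\hat{\bm X}$ in $S$ then have root mean square above $1/3$, and those in $\hat S\setminus S$ have root mean square at most $1/4$.
\end{proof}

\textbf{Remark 3.} By the proof of Theorem \ref{ric}, Theorem \ref{noisy} also applies when $\delta_{k+b+1}$ is bounded away from $1$. For $\rho\leq n^{O(1)}$ it then needs $O(\log^2n)$ frames and tolerates noise of size $n^{-C'}$ for a constant $C'$.

\section{Discussion}\label{s5}

The table compares sufficient conditions for efficient noiseless recovery, with $\theta,\delta,\nu,\rho$ fixed.

\begin{center}
\begin{tabular}{llll}
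\hline
 & condition on $\bm A$ & frames & values on $T\setminus T_0$\\
\hline
Ge and Chen \cite{GC} & $\delta_{k+b+1}<1/\sqrt{k-g+1}$ & $1$ & arbitrary\\
MUSIC \cite{FB,DE} & any $k+b+1$ columns independent & $k-g$ & full rank\\
Theorem \ref{main} & any $K_0$ columns independent & $O(\log^{15}n)$ & random\\
Remark 3 & $\delta_{k+b+1}\leq\delta<1$ & $O(\log^2n)$ & random\\
\hline
\end{tabular}
\end{center}

In \eqref{GC}, a good prior support raises the admissible RIC. For random values and polylogarithmically many frames, the threshold is already $1$ without any prior. In Theorem \ref{main} the prior support has two other effects: it reduces the excess $\theta(k-g)$ in the number of independent columns, and it removes all assumptions on the values in $T\cap T_0$.

The results have definite limits. They do not cover a single frame or adversarial values, so they do not replace \eqref{GC} in that setting. They improve on the frame count of MUSIC only when $k-g$ exceeds the stated power of $\log n$. The exponents and constants in \eqref{frames} are large and have not been optimized, and operations are counted in exact arithmetic. Theorem \ref{noisy} requires a high signal-to-noise ratio.

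We do not know whether $O(\log n)$ frames suffice in Theorem \ref{main}. Nor do we know whether independence of any $k+b+1$ columns, with no bound on the conditioning, allows efficient recovery from $o(k-g)$ frames.

\end{document}
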